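# Lossless Population Guarantees for Simulation-Augmented Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-augmented generation answers a prompt by querying $k$ simulated individuals, chosen from a pool of $n$ who were sampled from a population of $m$. The existing guarantee of proportionally representative fairness (PRF) for the population has three costs: representation distances double, groups need an extra $\varepsilon$ fraction of the population to claim their seats, and $n$ grows with $m$ or with the embedding dimension. We show that all three can be removed. Our polynomial-time rule loses nothing in distance, works in every metric space, and uses
$$\widetilde O\big(\min\{\varepsilon^{-2},\ k/\varepsilon,\ k^3\}\big)$$
sampled agents for every $\varepsilon\ge 0$. In particular, $\widetilde O(k^3)$ simulations give exact PRF for a population of any size. We prove a lower bound that matches up to logarithmic factors and holds even if distances may be stretched by any finite factor. For polynomially small failure probability and $\varepsilon\ge(\ln k)/k^2$, the two bounds agree up to a constant.

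## 1. Introduction

A model that advises users on contested questions should be able to say whose views its answer reflects. Simulation-augmented generation (SAGE) does this by consulting simulations of real people at inference time. Only a small sample of the population can be simulated, and only a few simulations can be queried per prompt. The resulting responses must nevertheless speak for everyone, including the people who were never sampled.

*Social Choice Foundations for Simulation-Augmented Generation* (Anonymous, 2026) gives a formal guarantee of this kind. Its Theorem 4.3 takes a sample of $O(\varepsilon^{-2}\log(km/\delta))$ agents and a slate that satisfies PRF on the sample. With probability $1-\delta$, every group that has diameter $t$ and makes up an $\ell/k+\varepsilon$ fraction of the population then has $\ell$ representatives within distance $2t$. A later version (Kraiczy et al., 2026, Theorem 3) treats the stronger axiom mPJR+, with a sample of the same order and distance factor $4$.

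These factors matter on the unit sphere, where all Euclidean distances are at most $2$. A guarantee at distance $2t$ says nothing to a group of diameter $1$. We determine how many simulations are needed for a guarantee at distance $t$.

### 1.1. Overview of Approach

Our starting point is the spatial expanding approval rule (SEAR). Agents hold budgets, and a center is selected once the agents near it can pay for a seat. We run such a process on the budgets of the *whole population*, using the sample only to steer it. Two difficulties arise, and a direct treatment of either can cost a factor of about $k$ in the sample size.

**Deciding whether a seat is affordable.** The remaining budgets depend on earlier decisions, so estimates from a reused sample may be biased. We randomize the decisions. An agent's influence on them is then controlled by the total amount she pays, which is at most one however many rounds there are.

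**Charging the right price.** Each seat is slightly overpriced or underpriced. For a fixed group these errors cancel, but a group that forms after seeing the slate could consist of exactly those who overpaid. To prevent this, we give agents priorities and let a center charge only agents whose priority is no higher than its own. A cohesive group can still buy a seat, through a member of high priority. The priorities are updated so that no ball keeps paying for centers outside it unless centers inside it are also paid for from outside. This balance makes the errors cancel for all cohesive groups at once.

### 1.2. Our Contributions

1. **Population PRF with no distance loss.** Theorem 4.1 improves the factor from $2$ to $1$, removes the dependence on $m$ and on the dimension, and allows $\varepsilon=0$. For $\varepsilon\ll1/k$ it also needs asymptotically fewer than $\varepsilon^{-2}$ agents, up to logarithms.
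2. **A matching lower bound.** Theorem 4.2 shows that each of the three rates $\varepsilon^{-2}$, $k/\varepsilon$ and $k^3$ is necessary in its range, for every rule and every finite distance factor.
3. **Consequences for routing.** The population factor for mPJR+ drops from $4$ to $2$, which is optimal in general metrics (Corollary 4.3). With predicted embeddings, the only distance loss is the prediction error (Corollary 4.4).
4. **Limits of rule-independent transfer.** For $\varepsilon=1/k$ our rule needs $\widetilde O(k^2)$ agents. An arbitrary slate satisfying PRF on the sample can miss every factor below $2$ until the sample has $\Omega(k^3)$ agents (Proposition 4.5).

## 2. Related Work

**Proportional clustering.** PRF and SEAR are due to Aziz et al. (2024), building on the expanding approvals rule of Aziz & Lee (2020). Kellerhals & Peters (2024) and He et al. (2026) develop metric versions of the justified representation axioms, including mPJR+. Ebadian & Micha (2025) draw each representative at random from the group it represents. The balance that we enforce between centers and payers is in the same spirit.

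**Proportionality from samples.** Besides the two theorems quoted above, Anonymous (2026, Appendix E.3) gives bounds in $\mathbb R^d$ that use $\widetilde O(d/\varepsilon^2)$ agents. These lose no distance for groups cut out by balls, and lose a factor $(1+\sqrt2)\sqrt{d/(d+1)}$ for arbitrary groups. Chen et al. (2019) transfer a different axiom, proportional fairness, by a union bound over slates. We use that device in one step.

Kehne (2026) studies sampled approval ballots. He uses the gap between the quotas $1/k$ and $1/(k+1)$ to satisfy EJR+ exactly from $\widetilde O(k^4\log(|C|/\delta))$ ballots, where $C$ is the candidate set. He also proves an $\Omega(k^3)$ lower bound on partition instances. We use the same quota gap. Our lower bound also uses partition instances, and its $k^3$ endpoint should be credited to him; what it adds is the dependence on $\varepsilon$ and $\delta$.

**Adaptive data analysis.** Lemma A.2 adapts known techniques. That privacy loss can be charged to the rounds in which an individual is covered goes back to the private set cover algorithm of Gupta et al. (2010); see also Kaplan et al. (2021). That privacy implies generalization is due to Dwork et al. (2015) and Bassily et al. (2016). We prove the form we need. Our priorities use the standard multiplicative weights update (Arora et al., 2012).

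## 3. Selecting Representatives from a Sample

### 3.1. Representation Guarantees

Fix a prompt. Let $\mathcal M$ be a population of $m$ agents, and let $\Delta(x,y)$ be the distance between the viewpoints of $x$ and $y$. Distinct agents may be at distance zero. For $g:\mathcal M\to\mathbb R$, write $\mu(g)$ for its average. For $S\subseteq\mathcal M$, write $\mu(S)=|S|/m$ and $D(S)=\max_{x,y\in S}\Delta(x,y)$. A *slate* is a multiset of $k$ agents, and seats are counted with multiplicity.

**Definition 3.1 (Population PRF).** A slate $X$ satisfies *$(\rho,\varepsilon)$-PRF* if, for every $\ell\in[k]$ and every $S\subseteq\mathcal M$ with $\mu(S)\ge\ell/k+\varepsilon$,
$$\Big|\Big\{x\in X:\ \min_{i\in S}\Delta(x,i)\le\rho\,D(S)\Big\}\Big|\ge\ell .$$

Thus $(1,0)$-PRF is exact PRF, and Theorem 4.3 of Anonymous (2026) gives $(2,\varepsilon)$-PRF.

A rule is given $m$ and a uniformly random $n$-element subset $\mathcal N\subseteq\mathcal M$, where $n\le m$. It sees distances only within $\mathcal N$. From $\mathcal N$ it can generate $n$ independent uniform draws from $\mathcal M$: when $i$ distinct agents have been used, it repeats a uniformly chosen one with probability $i/m$ and otherwise takes a random unused member of $\mathcal N$. Below, a *draw* is one of these independent draws.

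### 3.2. Balanced SEAR

We describe the rule for $0\le\varepsilon\le2/k$. Larger $\varepsilon$ reduces to this case (Appendix A.5). Put
$$a=\frac1{k+1/2},\qquad \kappa=\frac{k\varepsilon+1/(2k)}{20}\le\frac18,\qquad b=(1+\kappa)a,\qquad \xi=\kappa b,\qquad I=\lceil\log_2(1/a)\rceil .$$
Here $a$ is the intended price of a seat and $\kappa$ is the relative accuracy required. The remaining parameters $r,r',s,q,\eta$ are fixed at the start of Appendix A. The draws are divided among four roles.

- **Candidates:** two batches $C_j,C_j'$ of $r$ draws for each round $j\in[k]$.
- **Monitors:** two batches $W,W'$ of $r'$ draws. They define an indexed family $\mathcal B$ of $(r')^2$ balls $\{x:\Delta(x,v)\le\Delta(y,v)\}$, for $v\in W$ and $y\in W'$.
- **Auditors:** $s$ draws $A_1,\dots,A_s$.
- **Tokens:** a Poisson number of draws, with mean $q/a$. Each carries an independent uniform *level* in $[0,1]$.

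To *test* a function $g:\mathcal M\to[0,1]$ is to accept it, using a fresh coin, with probability
$$\sigma\Big(\eta\Big[\sum_{i=1}^s g(A_i)-(1+2\kappa)bs\Big]\Big),\qquad \sigma(u)=\frac{e^u}{1+e^u}. \tag{1}$$

> **Balanced SEAR**
>
> Start with $X=\emptyset$, budgets $w(x)=1$ for $x\in\mathcal M$, and weights $\omega_B=1$ for $B\in\mathcal B$. For $j=1,\dots,k$:
>
> 1. **Set priorities.** Let $f(x)=\sum_{B\ni x}\omega_B$ and
> $$E(c,y)=\{x:\ \Delta(x,c)\le\Delta(y,c)\text{ and }f(x)\le f(c)\}.$$
> 2. **Find a center.** Scan the pairs $(c,y)\in(C_j\setminus X)\times C'_j$ in nondecreasing order of $\Delta(c,y)$. For each pair, test $\lambda w\mathbf 1_{E(c,y)}$ for $\lambda=2^{-I},\dots,\frac12,1$ in turn. End the scan at the first acceptance. Call the accepted function $g_j$, and put $c_j=c$ and $t_j=\Delta(c,y)$. If nothing is accepted, stop.
> 3. **Collect payment.** Lower the budgets to $w-\pi g_j$, with $\pi$ increasing from $0$. A token of agent $x$ is *spent* when her budget passes its level. Let $\pi_j$ be the value at which the $q$th token of this round is spent, and let $z_j$ be the owner of the first. Abort unless $\pi_j\in[\frac14,1]$. Set $w\leftarrow w-\pi_jg_j$ and add $c_j$ to $X$.
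> 4. **Rebalance.** Multiply each $\omega_B$ by $1+\frac12\big(\mathbf 1_B(z_j)-\mathbf 1_B(c_j)\big)$.
>
> On termination, give any empty seats to other members of $\mathcal N$.

The functions $w$ and $f$ are defined on all of $\mathcal M$, but the rule evaluates them only on sampled agents. It therefore runs in time polynomial in $n$.

## 4. Sampling Preserves Proportional Representation

For $\varepsilon\in[0,1]$ and $\delta\in(0,\frac12)$, define
$$K=\min\{k,\lfloor1/\varepsilon\rfloor\},\qquad h=1+K^2\varepsilon,\qquad L=\ln\frac{2K}\delta,\qquad \Phi=\frac{K^3}h=\Theta\Big(\min\Big\{\frac1{\varepsilon^2},\frac k\varepsilon,k^3\Big\}\Big),$$
with $1/0=\infty$.

**Theorem 4.1 (Lossless Population Guarantee).** *There is a randomized polynomial-time rule that uses*
$$n=O\big(\Phi L\,(1+L/h)\big)$$
*sampled agents and, for every population, returns a slate of sampled agents that satisfies $(1,\varepsilon)$-PRF with probability at least $1-\delta$. If $\varepsilon<4/k$, the slate consists of $k$ distinct agents.*

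The proof is in Appendix A. It does not use the triangle inequality, so the theorem also covers symmetric dissimilarities such as cosine distance.

Setting $\varepsilon=0$ gives exact PRF from $O(k^3\log^2(k/\delta))$ agents. For $\varepsilon>0$ the bound is at most $O(\varepsilon^{-2}L(1+L/K))$. Hence for all $\delta\ge e^{-K}$ it is $O(\varepsilon^{-2}\log(K/\delta))$, which is within the sample size previously used for factor $2$.

The next theorem shows that accepting a loss in distance would save almost nothing.

**Theorem 4.2 (Lower Bound).** *There are constants $c_0,K_0>0$ with the following property. Let $K\ge K_0$, $\delta\le1/16$ and $\rho<\infty$. Suppose a rule sees the positions of $n$ sampled agents and returns $k$ points that satisfy $(\rho,\varepsilon)$-PRF with probability at least $1-\delta$, for every population on the unit circle. Then*
$$n\ge c_0\,\Phi\,\frac{\ln^2(1/\delta)}{\ln(K/\delta)} .$$

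The proof is in Appendix B. For $\delta=1/K$, or any fixed positive power of $1/K$, the two theorems give the following sample complexities. They hold for every finite $\rho\ge1$.

| Slack | Number of sampled agents |
|---|---|
| $1/k\le\varepsilon\le1/K_0$ | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ |
| $(\ln k)/k^2\le\varepsilon\le1/k$ | $\Theta((k/\varepsilon)\log k)$ |
| $0\le\varepsilon\le(\ln k)/k^2$ | between $\Omega(\Phi\log k)$ and $O(\Phi\log^2k)$ |

**Groups that share a candidate.** The axiom mPJR+ measures the cohesion of a group by its distance to a common unselected candidate.

**Corollary 4.3 (Population mPJR+).** *In a metric space, the slate of Theorem 4.1 has the following property with probability at least $1-\delta$. For every point $c$, every $\ell\in[k]$ and every $S$ with $\mu(S)\ge\ell/k+\varepsilon$, at least $\ell$ seats lie within distance $2\max_{i\in S}\Delta(i,c)$ of $S$. If $1/k+\varepsilon<1$, no rule that selects among $o(m)$ sampled agents achieves a factor below $2$ in all metric spaces, even when $c$ must be an unselected agent.*

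For the angular metric, this replaces the angle $4\beta$ in Theorem 3 of Kraiczy et al. (2026) by $2\beta$.

**Selecting before generating.** Let $v_i$ be the embedding of the response that agent $i$'s simulation would produce. Let $\phi_i$ be a cheap prediction of $v_i$, defined for all $i\in\mathcal M$ independently of the sample.

**Corollary 4.4 (End-to-End Guarantee).** *Suppose $\Delta(\phi_i,v_i)\le\gamma$ for all $i\in\mathcal M$. Run the rule of Theorem 4.1 on the predictions, and query only the selected simulations. With probability at least $1-\delta$, every group $S$ with $\mu(S)\ge\ell/k+\varepsilon$ whose true embeddings have diameter at most $t$ has $\ell$ seats whose responses lie within distance $t+4\gamma$ of $\{v_i:i\in S\}$.*

**The choice of rule matters.** The earlier transfer theorems apply to every slate that is proportional on the sample. Theorem 4.1 cannot be put in that form.

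**Proposition 4.5.** *There is a constant $c_1>0$ such that, for all large $k$ and all $k^2\le n\le c_1k^3$, some metric population has the following property. With probability at least $1/6$, some slate of sampled agents satisfies exact PRF on $\mathcal N$ and violates $(\rho,1/k)$-PRF on $\mathcal M$ for every $\rho<2$.*

The last three statements are proved in Appendix C.

## 5. Discussion

A pool of simulations whose size depends only on the slate size and the confidence level can represent any population at the exact PRF distances. Allowing slack in group sizes shrinks the pool, and we have determined the rate up to logarithmic factors.

**Limitations.** Our constants are not optimized, and we report no experiments. Balanced SEAR is more involved than SEAR. When $\varepsilon\ge4/k$ it gives several seats to the same simulation, so its output is a weighted slate that needs only $O(1/\varepsilon)$ queries. Like the earlier theorems, ours concerns a fixed prompt; to cover $Q$ fixed prompts with one pool, replace $\delta$ by $\delta/Q$. We do not treat stratified samples or over-representation.

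**Future work.** For exact PRF with polynomially small $\delta$, a factor of $\log k$ separates our bounds. It is also open whether the factor $2$ for mPJR+ can be lowered on the sphere.

## A. Proof of Theorem 4.1

Until Appendix A.5, assume $\varepsilon\le2/k$. Set
$$r=\Big\lceil\frac{\ln(16k/\delta)}\xi\Big\rceil,\qquad r'=\Big\lceil\frac{k\ln(r+1)+\ln(16/\delta)}\xi\Big\rceil,$$
$$\theta=\frac1\kappa\ln\frac{8|\mathcal B|^2}\delta,\qquad q=\lceil2k\theta+16\theta^2\rceil,$$
$$T=kr^2(I+1),\qquad\beta=\frac{\xi\delta}{80},\qquad\eta=\frac\kappa{32(5+\ln(1/\beta))},\qquad s=\Big\lceil\frac{\ln(T/\beta)}{\eta\xi}\Big\rceil .$$
The rule performs at most $T$ tests. Since $r'\ge2k$, we have $e^{-\kappa\theta}\le\delta/(128k)$.

We reserve $\lceil2q/a\rceil$ draws for the tokens. The Poisson count exceeds this with probability at most $e^{-q/(3a)}\le\delta/8$. We count that event as a failure and analyze the rule without this cap.

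Write $L_0=\ln(2k/\delta)$ and $h_0=1+k^2\varepsilon$. Then $1/\kappa=\Theta(k/h_0)$ and $1/\xi=\Theta(k/\kappa)=O(k^2)$. Each of $\ln r$, $\ln r'$, $\ln T$ and $\ln(1/\beta)$ is therefore $O(L_0)$. The number of draws is
$$n=2kr+2r'+s+\lceil2q/a\rceil=O\Big(\frac{k^2L_0}\kappa+\frac{kL_0^2}{\kappa^2}\Big)=O\Big(\frac{k^3L_0}{h_0}+\frac{k^3L_0^2}{h_0^2}\Big). \tag{2}$$

Let $w_j$ denote the budgets at the start of round $j$, and $w_{k+1}$ those after round $k$.

### A.1. Covering a Fixed Group

**Lemma A.1.** *Fix $w:\mathcal M\to[0,1]$ and $f:\mathcal M\to\mathbb R$, and put $\nu(U)=\mu(w\mathbf 1_U)$. Fix sets $S,F$ with $\nu(S)\ge2\xi$ and $\mu(F)\le\xi$. Let $C,C'$ be independent batches of $R$ draws. With probability at least $1-2e^{-R\xi}$, there are $c\in(C\cap S)\setminus F$ and $y\in C'\cap S$ such that*
$$\nu(S\setminus E(c,y))\le3\xi .$$

*Proof.* For a function $\psi$ and $0<u\le\nu(S)$, let
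$$\mathrm{Top}(\psi,u)=\big\{c\in S:\ \nu(\{x\in S:\psi(x)>\psi(c)\})<u\big\}.$$
Order $S$ by decreasing $\psi$. The shortest prefix of $\nu$-mass at least $u$ lies in $\mathrm{Top}(\psi,u)$, so $\mu(\mathrm{Top}(\psi,u))\ge u$.

Thus $C$ contains some $c\in\mathrm{Top}(f,2\xi)\setminus F$, except with probability $e^{-R\xi}$. Given the first such $c$, the batch $C'$ contains some $y\in\mathrm{Top}(\Delta(\cdot,c),\xi)$, except with the same probability. The two conditions defining $E(c,y)$ exclude $\nu$-mass at most $2\xi$ and $\xi$ from $S$. ∎

### A.2. Reusing the Auditors

**Lemma A.2.** *With probability at least $1-\delta/8$, every accepted test has $\mu(g)\ge b$ and every rejected test has $\mu(g)\le(1+4\kappa)b$.*

*Proof.* Condition on the candidates, monitors and tokens. Each test is then determined by the earlier answers. Call the sequence of all answers the *transcript*.

Every accepted test, except possibly a last one that causes an abort, lowers $w(x)$ by at least $g(x)/4$. Budgets stay nonnegative because $\pi_j\le1$ and $g_j\le w_j$. Hence, for every transcript and every $x$,
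$$\sum_{g\text{ accepted}}g(x)\le5. \tag{3}$$

*Step 1: one auditor has little influence.* For any list $A$ of agents, let $P_A$ be the law of the transcript when the sum in (1) runs over $A$. The threshold $(1+2\kappa)bs$ is kept fixed. Put $\alpha=\kappa/8=4\eta(5+\ln(1/\beta))$. We claim that for every agent $x$ and every $[0,1]$-valued function $\varphi$ of the transcript,
$$\mathbb E_{A+x}\varphi\le e^\alpha\,\mathbb E_A\varphi,\qquad\mathbb E_A\varphi\le e^\alpha\,\mathbb E_{A+x}\varphi+\beta. \tag{4}$$

Let $p_g$ be the probability of accepting $g$ under $A$. Adding $x$ multiplies the acceptance probability by a factor in $[1,e^{\eta g(x)}]$. It multiplies the rejection probability by
$$\frac1{1+p_g(e^{\eta g(x)}-1)}\in\big[e^{-2\eta p_gg(x)},1\big].$$
Let $\Lambda=\sum p_gg(x)$, summed over all tests of a transcript $H$. By (3),
$$e^{-2\eta\Lambda}\le P_{A+x}(H)/P_A(H)\le e^{5\eta}\le e^\alpha .$$
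This proves the first inequality of (4).

Under $P_A$, given the earlier answers,
$$\mathbb E\,e^{-g(x)\mathbf 1[g\text{ accepted}]}=1-p_g(1-e^{-g(x)})\le e^{-p_gg(x)/2}.$$
Iterating this and using (3) gives $\mathbb E_Ae^{\Lambda/2-5}\le1$. So $\Lambda\le2(5+\ln(1/\beta))$ except with $P_A$-probability $\beta$. Whenever this bound holds, the likelihood ratio is at least $e^{-\alpha}$. This proves the second inequality.

*Step 2: the answers agree with the sample.* Let $\hat\mu(g)=\frac1s\sum_ig(A_i)$. A test with $\hat\mu(g)<(1+\kappa)b$ is accepted with probability at most $e^{-\eta s\xi}\le\beta/T$. A test with $\hat\mu(g)>(1+3\kappa)b$ is rejected with probability at most $\beta/T$. With probability at least $1-\beta$, neither ever happens.

*Step 3: the answers agree with the population.* The lemma excludes two kinds of error. Fix one, and let $p$ be the probability that it occurs. Let $g^H$ be the first test of $H$ with that error, and let $g^H=0$ if there is none. Let $H'$ be a transcript generated without the auditor $A_s$.

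By symmetry of the auditors, $\mathbb E\hat\mu(g^H)=\mathbb Eg^H(A_s)$. By independence, $\mathbb Eg^{H'}(A_s)=\mathbb E\mu(g^{H'})$. Apply (4) to $\varphi=g^H(A_s)$ and to $\varphi=\mu(g^H)$, and average over the auditors. This gives
$$e^{-2\alpha}\,\mathbb E\mu(g^H)-\beta\ \le\ \mathbb E\hat\mu(g^H)\ \le\ e^{2\alpha}\,\mathbb E\mu(g^H)+2\beta. \tag{5}$$

For wrong acceptances, $\mathbb E\mu(g^H)\le bp$. Step 2 and $(1+\kappa)b\le1$ give $\mathbb E\hat\mu(g^H)\ge(1+\kappa)bp-\beta$. Since $e^{2\alpha}\le1+\kappa/2$, (5) yields $p\le6\beta/\xi$.

For wrong rejections, $\mathbb E\mu(g^H)\ge(1+4\kappa)bp$. Step 2 gives $\mathbb E\hat\mu(g^H)\le(1+3\kappa)bp+\beta$. Since $e^{-2\alpha}(1+4\kappa)\ge1+\frac72\kappa$, (5) yields $p\le4\beta/\xi$.

The two bounds sum to $10\beta/\xi=\delta/8$. ∎

### A.3. Payments and Balance

The token levels of the different agents form independent Poisson processes on $[0,1]$, each of rate $q/(am)$. For the analysis, extend these processes to $(-\infty,1]$. Then $\pi_j$ and $z_j$ are defined whenever round $j$ accepts a nonzero function. Call such a round *active*. The extension does not change the rule, because a token of negative level is reached only when $\pi>1$.

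In an active round, write the total payment as
$$\pi_j\mu(g_j)=a(1+\tau_j).$$
Condition on all randomness other than the tokens, and on the tokens spent in earlier rounds. This determines $w_j$, $g_j$ and $c_j$. Each agent's process has been read only from level $1$ down to level $w_j(x)$. By memorylessness, the unread parts are again independent Poisson processes.

As $\pi$ increases, tokens are therefore spent at the times of a Poisson process of rate $q\mu(g_j)/a$, and their owners are independent with law proportional to $g_j$. Under this conditioning:

- $1+\tau_j$ is the mean of $q$ independent standard exponential variables;
- $z_j$ is independent of $\tau_j$, and $\Pr[z_j\in B]=p_j(B):=\mu(g_j\mathbf 1_B)/\mu(g_j)$.

For rounds that are not active, let $\tau_j$ be a fresh variable with the same law. Then $\tau_1,\dots,\tau_k$ are independent, and
$$\mathbb E\tau_j^2=1/q,\qquad\mathbb Ee^{u\tau_j}=e^{-u}(1-u/q)^{-q}\le e^{u^2/q}\quad\text{for }|u|\le q/2. \tag{6}$$

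**Lemma A.3.** *With probability at least $1-\delta/8$, we have $|\tau_j|\le\kappa$ for all $j$, and $\sum_{j=1}^k\tau_j\ge-\frac12$.*

*Proof.* Apply Markov's inequality and (6), with $u=\pm q\kappa/2$ for the first claim and $u=-q/(4k)$ for the second. The failure probability is at most
$$2ke^{-q\kappa^2/4}+e^{-q/(16k)}\le2ke^{-4(\kappa\theta)^2}+e^{-\theta/8}\le(2k+1)e^{-\kappa\theta}\le\delta/8. \qquad∎$$

Define the *overcharge* of a ball $B\in\mathcal B$ in an active round $j$ by
$$\chi_j(B)=\begin{cases}p_j(B)(1+\tau_j)-1&\text{if }c_j\in B,\\[2pt]p_j(B)\,\tau_j^+&\text{if }c_j\notin B,\end{cases}$$
where $\tau^+=\max\{\tau,0\}$. In both cases the agents in $B$ pay
$$\pi_j\mu(g_j\mathbf 1_B)=a\,p_j(B)(1+\tau_j)\le a(1+\chi_j(B)). \tag{7}$$

When $c_j\notin B$ the overcharge is nonnegative. We will need this, because a group inside $B$ may or may not be represented by such a center, and so cannot be credited with an underpayment. These terms have positive mean. The next lemma, which is the main step, shows that the priorities offset them.

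**Lemma A.4 (Balance).** *With probability at least $1-\delta/8$, for every $B\in\mathcal B$ and every $J$ such that rounds $1,\dots,J$ are active,*
$$\sum_{j\le J}\chi_j(B)\le\kappa+\frac{n_J(B)}{2k},\qquad\text{where }n_J(B)=|\{j\le J:c_j\in B\}| .$$

*Proof.* For this proof, perform the weight update in every active round, including one that aborts. The update changes $\sum_B\omega_B$ by $\frac12(f(z_j)-f(c_j))$. Since $g_j(z_j)>0$, we have $f(z_j)\le f(c_j)$. The total weight therefore never increases, and $\omega_B\le|\mathcal B|$ at all times.

Fix $B$, and let $\omega_{B,J}$ be its weight after round $J$. Define
$$Y_J=\frac1{\omega_{B,J}}\exp\Big(\theta\sum_{j\le J}\chi_j(B)-\frac{\theta^2}q\,n_J(B)\Big),$$
and keep $Y$ constant after the last active round. We show that $Y$ is a supermartingale. Consider an active round $j$, and write $p=p_j(B)$ and $\tau=\tau_j$. Recall that $z_j$ and $\tau$ are conditionally independent.

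Suppose $c_j\in B$. The reciprocal weight doubles with probability $1-p$ and is otherwise unchanged. By (6) and $\theta\ge1$, the conditional mean of $Y_j/Y_{j-1}$ is
$$\big(1+(1-p)\big)e^{-\theta(1-p)}\cdot e^{-\theta^2/q}\,\mathbb Ee^{\theta p\tau}\le1 .$$

Suppose $c_j\notin B$. The reciprocal weight is multiplied by $2/3$ with probability $p$ and is otherwise unchanged. By Cauchy–Schwarz, (6) and $q\ge16\theta^2$,
$$\mathbb Ee^{\theta\tau^+}-1\le\theta\,\mathbb E\big[|\tau|e^{\theta\tau}\big]\le\frac\theta{\sqrt q}\,e^{2\theta^2/q}\le\frac{e^{1/8}}4<\frac13 .$$
Convexity in $p$ gives $\mathbb Ee^{\theta p\tau^+}\le1+p/3$. The conditional mean of $Y_j/Y_{j-1}$ is thus at most $(1-p/3)(1+p/3)\le1$.

We have $Y_0=1$. By the maximal inequality for nonnegative supermartingales and a union bound, with probability at least $1-\delta/8$ we have $Y_J\le8|\mathcal B|/\delta$ for all $B$ and $J$. Using $\omega_{B,J}\le|\mathcal B|$ and taking logarithms,
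$$\sum_{j\le J}\chi_j(B)\le\frac1\theta\ln\frac{8|\mathcal B|^2}\delta+\frac\theta q\,n_J(B)\le\kappa+\frac{n_J(B)}{2k}. \qquad∎$$

### A.4. The Guarantee for $\varepsilon\le2/k$

We need two more events.

**The candidates find an affordable group.** At the start of round $j$, call $S$ *affordable* if $\mu(w_j\mathbf 1_S)>(1+7\kappa)b$. If affordable sets exist, fix one of minimum diameter and call it $S_j$.

The batches $C_j,C_j'$ are independent of $S_j$ and of the current state. The set $F$ of earlier centers has $\mu(F)\le k/m\le\xi$, since $m\ge n\ge kr\ge k/\xi$. So with probability at least $1-2ke^{-r\xi}\ge1-\delta/8$, the conclusion of Lemma A.1 holds for $S_j$ in every round in which it is defined.

**The monitors cover a violating group.** Condition on all candidate batches. There are at most $(r+1)^k$ sequences $(c_1,\dots,c_{k''})$ with $k''\le k$ and $c_j\in C_j$. Consider those whose seats fail some requirement of $(1,\varepsilon)$-PRF, with the thresholds $\ell/k+\varepsilon$ unchanged. For each, fix one violating pair $(S,\ell)$, called its *witness*.

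The witnesses do not depend on the monitors. Apply Lemma A.1 to each of them, with the batches $W,W'$ and with $w\equiv1$, $f\equiv0$ and $F=\emptyset$. With probability at least $1-2(r+1)^ke^{-r'\xi}\ge1-\delta/8$, every witness $S$ has a ball $B\in\mathcal B$ such that
$$B\text{ is centered in }S,\qquad B\text{ has radius at most }D(S),\qquad\mu(S\setminus B)\le3\xi. \tag{8}$$

Assume these two events and the conclusions of Lemmas A.2–A.4. Together with the cap on tokens, they fail with probability at most $6\delta/8$. The rest of the argument is deterministic.

**The rule does not abort.** An accepted $g_j$ has $\mu(g_j)\ge b>2^{-I}$, so its multiplier $\lambda$ is not the smallest one. Hence $g_j/2$ was tested and rejected, and $\mu(g_j)\le2(1+4\kappa)b\le3b$. It follows that
$$\frac14\le\frac{1-\kappa}{3(1+\kappa)}\le\pi_j=\frac{a(1+\tau_j)}{\mu(g_j)}\le1 .$$

**Affordable groups bound the radius.** Suppose $S$ is affordable at the start of round $j$. The pair $(c,y)$ found for $S_j$ satisfies $\Delta(c,y)\le D(S_j)\le D(S)$ and
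$$\mu(w_j\mathbf 1_{E(c,y)})>(1+7\kappa)b-3\xi=(1+4\kappa)b .$$
Its test with $\lambda=1$ cannot be rejected. So the scan accepts at this pair or earlier, and
$$\text{round }j\text{ selects a center with }t_j\le D(S). \tag{9}$$

**No group is underrepresented.** Suppose the output violates $(1,\varepsilon)$-PRF. Then so does the sequence of centers before empty seats are filled. Let $(S,\ell)$ be its witness, and take $B$ as in (8). Let $J\ge0$ be the largest index such that each round $j\le J$ selects a center with $t_j\le D(S)$.

We first show that
$$\mu(w_{J+1}\mathbf 1_S)\le(1+7\kappa)b. \tag{10}$$
If $J<k$, this follows from (9) and the maximality of $J$. If $J=k$, Lemma A.3 gives $\mu(w_{k+1})=1-a(k+\sum_j\tau_j)\le1-a(k-\frac12)=a$.

Let $U$ be the set of rounds $j\le J$ whose center lies within distance $D(S)$ of $S$. Since $(S,\ell)$ is a violation, $|U|\le\ell-1$. By (8), $U$ contains every $j\le J$ with $c_j\in B$, so $n_J(B)\le\ell-1$.

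Consider a round $j\le J$ outside $U$. The function $g_j$ is supported within distance $t_j\le D(S)$ of $c_j$, so $S$ pays nothing in this round. Also $c_j\notin B$, so $\chi_j(B)\ge0$.

By (7) and Lemma A.4, the total payment of $S\cap B$ in the first $J$ rounds is therefore at most
$$a\sum_{j\in U}(1+\chi_j(B))\le a\Big(\ell-1+\sum_{j\le J}\chi_j(B)\Big)\le a(\ell-1)\Big(1+\frac1{2k}\Big)+\kappa a=\frac{\ell-1}k+\kappa a .$$
The mass of $S\cap B$ equals this payment plus its remaining budget. Adding (10) and the bound on $\mu(S\setminus B)$ from (8),
$$\mu(S)\le\frac{\ell-1}k+\kappa a+(1+10\kappa)b\le\frac{\ell-1}k+(1+14\kappa)a .$$
Finally,
$$(1+14\kappa)a<(1+20\kappa)a=\Big(1+\frac1{2k}\Big)a+k\varepsilon a\le\frac1k+\varepsilon .$$
So $\mu(S)<\ell/k+\varepsilon$, a contradiction. The output satisfies $(1,\varepsilon)$-PRF, and its members are distinct by construction.

### A.5. Arbitrary Slack

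For $\varepsilon\in[0,1]$, put $u=1+\lfloor\varepsilon k/4\rfloor$ and $k'=\lfloor k/u\rfloor$. Then $\varepsilon/2\le2/k'$ and $K\le k'\le8K$. Run Balanced SEAR with $k'$ seats and slack $\varepsilon/2$. Give each selected agent $u$ seats, and distribute any remaining seats among them. By (2), the sample size is $O(K^3L/h+K^3L^2/h^2)$, as claimed. If $\varepsilon<4/k$, then $u=1$ and no agent is repeated.

Let $\mu(S)\ge\ell/k+\varepsilon$, and put $\ell'=\lceil\ell/u\rceil$. We have $\ell+2(u-1)\le\ell+\varepsilon k/2\le k$, and hence
$$\frac{\ell'}{k'}\le\frac{\ell+u-1}{k-u+1}\le\frac{\ell+2(u-1)}k\le\frac\ell k+\frac\varepsilon2 .$$
The middle step adds $u-1$ to both parts of a fraction that is at most one. Thus $\ell'\le k'$ and $\mu(S)\ge\ell'/k'+\varepsilon/2$. So $\ell'$ selected agents lie within distance $D(S)$ of $S$, and they hold at least $u\ell'\ge\ell$ seats. This proves Theorem 4.1. ∎

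## B. Proof of Theorem 4.2

**The populations.** If $k\ge1/\varepsilon$, put $G=2$. Otherwise, let $G$ be the largest even integer that is at most $\min\{k,2/(k\varepsilon)\}$. In both cases,
$$2\le G\le K,\qquad G\varepsilon\le2/K,\qquad GK^2\ge\Phi/2 .$$
Take $G$ distinct sites on the circle and arrange them in pairs. Choose integers $\ell_1,\dots,\ell_G$ that differ by at most one and sum to $k+1$. Put
$$p_i=\frac{\ell_i}{k+1}\in\Big[\frac1{2G},\frac2G\Big],\qquad\zeta=\frac4{GK}.$$

A sign vector $v\in\{\pm1\}^{G/2}$ declares one site of each pair *heavy* and the other *light*. The distribution $P_v$ gives site $i$ mass $p_i+\zeta$ if it is heavy and $p_i-\zeta$ if it is light. For $K\ge16$, every mass is at least $1/(4G)$.

Realize $P_v$ by a population whose size $m\ge n^2/\delta$ is a multiple of $(k+1)GK$, with names assigned at random. The sample is then within total variation distance $\delta$ of $n$ independent draws from $P_v$. We may therefore assume independent draws and failure probability at most $2\delta$.

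**A correct slate identifies a light site.** Every slate has fewer than $\ell_i$ points at some site $i$. Call the first such site its *answer*. The agents at a heavy site have diameter zero and mass
$$p_i+\zeta\ge p_i+p_i/k+\varepsilon=\ell_i/k+\varepsilon .$$
So the answer of any $(\rho,\varepsilon)$-PRF slate is light.

**Change of measure.** Let $v^j$ be $v$ with sign $j$ reversed. Let $A_{v,j}$ be the event that the answer is the site of pair $j$ that is light under $v$. That site is heavy under $v^j$. For uniformly random $v$, the vector $v^j$ is also uniform, so
$$\mathbb E_v\sum_j\Pr\nolimits_v[A_{v,j}]\ge1-2\delta,\qquad\mathbb E_v\sum_j\Pr\nolimits_{v^j}[A_{v,j}]\le2\delta. \tag{11}$$
Let $R$ be the likelihood ratio of the sample under $P_v$ against $P_{v^j}$. For $z\ge1$, Markov's inequality gives
$$\Pr\nolimits_v[A_{v,j}]\le\frac{\Pr_{v^j}[A_{v,j}]}{8\delta}+\Pr\nolimits_v\Big[R>\frac1{8\delta}\Big]\le\frac{\Pr_{v^j}[A_{v,j}]}{8\delta}+(8\delta)^z\,\mathbb E_{P_v}R^z. \tag{12}$$

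Put $\lambda=\ln(1/(8\delta))\ge\ln2$ and $z=1+2(\ln G)/\lambda$. For one draw, write $P_v(i)/P_{v^j}(i)=1+u_i$. Only the two sites of pair $j$ have $u_i\ne0$, and
$$|u_i|\le8G\zeta=\frac{32}K,\qquad\sum_iP_{v^j}(i)u_i=0,\qquad\sum_iP_{v^j}(i)u_i^2\le32G\zeta^2 .$$
Since $z=O(\log K)$, we have $(z+1)|u_i|\le1$ once $K\ge K_0$. Then $(1+u_i)^{z+1}\le1+(z+1)u_i+(z+1)^2u_i^2$, and therefore
$$\mathbb E_{P_v}R^z=\Big(\sum_iP_{v^j}(i)(1+u_i)^{z+1}\Big)^n\le\exp(128\,nz^2G\zeta^2).$$

Sum (12) over $j$, average over $v$, and use (11):
$$1-2\delta\le\frac14+\frac G2\exp\big(-z\lambda+128\,nz^2G\zeta^2\big).$$
As $\delta\le1/16$, this forces $128\,nz^2G\zeta^2\ge z\lambda-\ln G\ge z\lambda/2$. Substituting $G\zeta^2=16/(GK^2)$,
$$n\ge\frac{GK^2}{4096}\cdot\frac{\lambda^2}{\lambda+2\ln G}.$$
The theorem follows from $GK^2\ge\Phi/2$, $G\le K$ and $\frac14\ln(1/\delta)\le\lambda\le\ln(1/\delta)$. ∎

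## C. Additional Proofs for Section 4

**Proof of Corollary 4.3.** The triangle inequality gives $D(S)\le2\max_{i\in S}\Delta(i,c)$, so the first claim follows from Theorem 4.1.

For the second claim, put one agent $c$ at distance $1$ from all others, and put all other pairs at distance $2$. With probability $1-o(1)$, the agent $c$ is not sampled. The remaining unsampled agents form a group of mass $1-o(1)\ge1/k+\varepsilon$. They are all at distance $1$ from $c$ and at distance $2$ from every selected agent. ∎

**Proof of Corollary 4.4.** We follow the commutation argument of Anonymous (2026) and Kraiczy et al. (2026). The predicted embeddings of $S$ have diameter at most $t+2\gamma$. By Theorem 4.1, there are $\ell$ seats $x$ with $\Delta(\phi_x,\phi_i)\le t+2\gamma$ for some $i\in S$. For each of them, $\Delta(v_x,v_i)\le t+4\gamma$. ∎

**Proof of Proposition 4.5.** Let $G=\lfloor k/4\rfloor$. Take disjoint sets $Q_1,\dots,Q_G$, each of mass $(1+100/k)/k$. Divide the other agents equally into $H_1,\dots,H_G$; for large $k$, each has mass at least $2/k$. Two distinct agents are at distance $1$ if both lie in $\bigcup_iQ_i$, or if one lies in $Q_i$ and the other in $H_i$ for the same $i$. All other pairs are at distance $2$. This is a metric. Choose $m$ so large that the sample is within total variation distance $o(1)$ of independent draws as $k\to\infty$.

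Put $n_i=|Q_i\cap\mathcal N|$. Since $n\ge k^2$, Chernoff bounds show that with probability $1-o(1)$, every $i$ has $n_i+1\le2n/k$ and $|H_i\cap\mathcal N|\ge k$. Give $\lceil k(n_i+1)/n\rceil\le2$ seats to members of $H_i\cap\mathcal N$. Give all remaining seats to further members of $H_1\cap\mathcal N$.

This slate satisfies PRF on $\mathcal N$. A group of diameter $0$ is a single agent and has no claim. A group of diameter $2$ is represented by every seat. A group $S$ of diameter $1$ meets $\bigcup_iQ_i$ and contains at most one agent outside it. Hence $|S|\le\sum_{i:S\cap Q_i\ne\emptyset}(n_i+1)$, and the corresponding sets $H_i$ hold at least $k|S|/n$ seats within distance $1$ of $S$.

Call $i\ge2$ *undersampled* if $n_i+1\le n/k$. In that case $H_i$ has exactly one seat. The mean of $n_i+1$ exceeds $n/k$ by $100n/k^2+1$, which is at most $100\sqrt{c_1}+o(1)$ standard deviations. For small $c_1$ and large $k$, the Berry–Esseen theorem shows that each $i\ge2$ is undersampled with probability at least $1/3$. By Markov's inequality applied to the fraction of indices that are not undersampled, with probability at least $1/5$ there are $j\ge(G-1)/6\ge k/50$ undersampled indices.

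The union of their sets $Q_i$ has diameter $1$ and mass
$$\frac jk\Big(1+\frac{100}k\Big)\ge\frac{j+1}k+\frac1k .$$
Only $j$ seats are at distance less than $2$ from it. So $(\rho,1/k)$-PRF fails for every $\rho<2$, with probability at least $1/5-o(1)\ge1/6$. ∎
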